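\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\mathop{\mathbf{Tr}}}
\newcommand{\Card}{\mathop{\mathbf{Card}}}
\newcommand{\diag}{\mathop{\mathbf{diag}}}
\newcommand{\lk}{\lambda^k_{\max}}
\newcommand{\kn}[1]{\|#1\|_{[k]}}
\newcommand{\eps}{\epsilon}

\title{Optimal Spectral Bounds for\\ Sparse Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvalues of a covariance matrix tell us how much variance a principal component explains. We ask how much they guarantee for a component that uses only $k$ of the $n$ variables. For $\mathrm{polylog}(n)\le k\ll n$, we show that an explicit convex program answers this question within $6\%$ for \emph{every} spectrum. The answer is asymptotically exact when the spectrum is flat at the top, and also when it decays. In the first case, uniformly random eigenvectors are the worst possible ones. In the second, the answer is given by Shannon's distortion-rate function at rate $\log(n/k)$. The proof rests on a randomized greedy algorithm that behaves on deterministic data as it would on Gaussian data. This algorithm also shows that every symmetric matrix has a $k\times k$ principal submatrix whose norm is at least $(2-o(1))\sqrt{k\log(n/k)}$ times the root mean square of all its entries, where the constant $2$ is optimal.
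\end{abstract}

\section{Introduction}
Principal component analysis (PCA) summarizes a data set by the leading eigenvectors of its covariance matrix $\Sigma$, and the eigenvalues record how much variance these summaries retain. Eigenvectors usually involve all $n$ variables. Sparse PCA looks for a factor that involves only $k$ of them, by computing
\[
\lk(\Sigma)=\max\{y^T\Sigma y:\ \|y\|=1,\ \Card(y)\le k\}.
\]

The case for sparse factors rests on the expectation, stated by \citet{ABE08}, that they often give up little variance. Those authors trace the tradeoff between variance and cardinality with a greedy algorithm and bound it from above with a semidefinite relaxation, one matrix at a time. We ask what this tradeoff is guaranteed to be once ordinary PCA has been run. Given $\sigma_1\ge\dots\ge\sigma_n\ge0$, not all zero, we want to compute
\begin{equation}\label{eq:phi}
\Phi_k(\sigma)=\min\{\lk(\Sigma):\ \Sigma\text{ is symmetric with eigenvalues }\sigma\}.
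\end{equation}

For $k=1$, the Schur--Horn theorem gives $\Phi_1=\Tr\Sigma/n$. For larger $k$, eigenvalue interlacing gives $\Phi_k\ge\sigma_{n-k+1}$ \citep{MWA06}, and truncating a leading eigenvector gives $\Phi_k\ge k\sigma_1/n$ \citep{CPR16}. Interlacing polynomials give a finer bound, the largest root of the $(n-k)$-th derivative of the characteristic polynomial \citep{MSS22,Rav20,BDSS22}. All of these are $O((\Tr\Sigma+k\sigma_1)/n)$, so they can miss the factor $\log(n/k)$ that is gained by choosing among $\binom nk$ supports. The Gaussian rounding of \citet{ABE14} captures a gain of this kind, relative to the value of the semidefinite relaxation. Precise constants have been studied for random matrices: see \citet{BCT11} and \citet{BT14} for upper bounds, \citet{CJL21} for exact asymptotics when $k$ grows very slowly, and also \citet{DJPY26}. Such results leave open whether a carefully designed matrix could be much less favorable than a random one.

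Our main result compares $\Phi_k$ with the value of the convex program
\begin{equation}\label{eq:V}
\begin{array}{lll}
V(\sigma)=&\text{max.}&\displaystyle\frac1n\sum_{l=1}^n\sigma_lx_l\\[2mm]
&\text{s.t.}&\displaystyle\sum_{l=1}^nJ(x_l)\le2k\log(n/k),\qquad 1\le x_l<k,
\end{array}
\end{equation}
where $J(x)=(k-1)\log\frac{k-1}{k-x}-\log x$. For $\mathrm{polylog}(n)\le k\ll n$, Theorem~\ref{th:main} shows that every spectrum satisfies
\[
0.94\,V(\sigma)\le\Phi_k(\sigma)\le(1+o(1))\,V(\sigma).
\]
It also shows that $\Phi_k=(1+o(1))V$ for spectra that are flat at the top and for decaying spectra, including all power laws. We do not determine the exact constant for the remaining spectra. Our second result, Theorem~\ref{th:indef}, is a sharp bound for indefinite matrices.

The lower bounds must hold for matrices with no randomness in them, so we put the randomness in the algorithm. Its martingale updates are inspired by the stochastic localization of \citet{Eld13}. Building a solution in many small increments follows work on random objectives by \citet{GL18}, \citet{Sub21} and \citet{Mon19}. A preprocessing step uses a determinant potential in the spirit of \citet{DV04}.

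Section~\ref{sec:spca} collects facts about (\ref{eq:V}), and Section~\ref{sec:greedy} describes the algorithm. Section~\ref{sec:lower} derives the lower bounds, Section~\ref{sec:opt} constructs matching matrices, and Section~\ref{sec:apps} gives applications. The algorithm is analyzed in the appendix.

\subsection*{Notation}
We write $L=\log(n/k)$. All asymptotic statements concern arbitrary sequences of instances with
\begin{equation}\label{eq:regime}
n/k\to\infty,\qquad k\ge(\log n)^{21},
\end{equation}
and inequalities are asserted for large $n$. Constants in $O(\cdot)$ may depend on quantities declared fixed, except that the constant in an expression such as $O(\delta)$ does not depend on $\delta$.

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For a vector $f$, $\kn f$ is the Euclidean norm of its $k$ entries of largest magnitude. For a matrix $X$, $\kn X$ is the largest norm of a $k\times k$ submatrix, principal or not. Thus $\kn{Xv}\le\kn X$ for every unit vector $v$ with $\Card(v)\le k$. In particular, $\kn X$ bounds the $[k]$-norm of each row and column of $X$.

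\section{Sparse PCA with a Given Spectrum}\label{sec:spca}
Write $\Sigma=A^TA$, where row $l$ of $A$ is $\sqrt{\sigma_l}$ times the $l$-th unit eigenvector, and let $a_1,\dots,a_n$ be the columns of $A$. A random unit vector $y$ has $\E(Ay)_l^2=\sigma_l/n$. In (\ref{eq:V}), $x_l$ is the factor by which a good support amplifies this number. Its price, $J(x_l)/2$, is paid from a budget of about $\log\binom nk$.

Define
\[
h(x)=x-1-\log x,\qquad g(u)=-\log(1-u).
\]
With $u=(x-1)/(k-1)$, we have
\begin{equation}\label{eq:J}
J(x)=(k-1)g(u)-\log x,\qquad J'(x)=\frac{k}{k-x}\,h'(x).
\end{equation}
So $J$ is convex and increasing on $[1,k)$, with $J(1)=0$ and $J\ge h$. At the optimum of (\ref{eq:V}) the budget is exhausted and $J'(x_l)=\theta\sigma_l$ for some $\theta>0$. Hence $V$ can be computed by a search over $\theta$, and the optimal $x_l$ are nonincreasing. We let $V_0\ge V$ be the value of (\ref{eq:V}) when $J$ is replaced by $h$ and the bounds $x_l<k$ are removed.

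Let $\bar\sigma$ be the mean of the $\lceil L\rceil$ largest eigenvalues. Setting $x_l=(k+1)/2$ on these and $x_l=1$ elsewhere is feasible, so
\begin{equation}\label{eq:Vlow}
nV\ge\max\{\Tr\Sigma,\ kL\bar\sigma/2\}.
\end{equation}
Our bounds will be exact under either of two conditions.
\begin{itemize}
\item[(F)] \emph{Flat top.} For each $\eps>0$ there is $\alpha>0$ such that $\sigma_{\lceil\alpha kL\rceil}\ge(1-\eps)\sigma_1$ for large $n$.
\item[(D)] \emph{Decay.} $\sigma_k/\bar\sigma\to0$.
\end{itemize}
Condition (F) holds when $\sigma_l=f(l/(kL))$ for a fixed nonincreasing profile $f$ that is continuous at zero. Condition (D) holds when $\sigma_l=l^{-\alpha}$ with $\alpha>0$ fixed, and whenever the rank is less than $k$.

We will use two standard facts. First, for fixed $\eps$, choose an $\eps$-net of size at most $(3/\eps)^k$ in the unit sphere of each $k$-dimensional coordinate subspace. These \emph{nets} have $e^{(1+o(1))kL}$ points in total. On each sphere, the largest absolute value of a quadratic form is at most $(1-2\eps)^{-1}$ times its largest absolute value on the net. Second, if $\xi$ is uniform on the unit sphere of $\R^d$ and $0\le b_l<1$, then
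\begin{equation}\label{eq:sphere}
\E\exp\Big(\frac d2\sum_lb_l\xi_l^2\Big)\le\prod_l(1-b_l)^{-1/2}.
\end{equation}
This follows from Jensen's inequality applied to the squared length of a standard Gaussian vector.

\section{Greedy Solutions}\label{sec:greedy}
The approximate greedy algorithm of \citet{ABE08} repeatedly adds the column most correlated with the current factor. A heuristic calculation explains why this is a good starting point. If $A$ has $m$ rows of independent $\mathcal N(0,1/m)$ entries, the best squared correlation is about $2L/m$. Adding that column raises the eigenvalue $\lambda$ by about $(2L/m)/h'(\lambda)$. After $k$ steps we get $mh(\lambda)\approx2kL$, which is the whole budget.

On a deterministic matrix, the greedy path may lead to directions with which no column is well correlated. We therefore draw each column from a distribution that is gradually tilted toward the earlier choices.

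\subsection{Randomized greedy solution}
The algorithm keeps a probability vector $p^t$ for each future choice $i_t$. A matrix $K^{tr}$ specifies how the choice made at step $r$ tilts $p^t$.

\medskip\hrule\medskip
\noindent\textbf{Randomized Greedy Search Algorithm.}
\begin{itemize}
\item \textbf{Input}: $\eps\in(0,1/4)$, weights $z\in\R^k$ with $\|z\|\le1$, and $K^{tr}\in\R^{n\times n}$ for $1\le r<t\le k$.
\item \textbf{Algorithm}:
\begin{enumerate}
\item Replace by zero each entry of the $K^{tr}$ whose magnitude exceeds $\eps/4$.
\item Let $\eta=e^{-\eps L}$, $p^1=\dots=p^k=\one/n$ and $r=1$.
\item Draw $i_r$ from $q=p^r$.
\item For each $t>r$, write $p=p^t$ and call $F=\{i:p_i>\eta/(2k)\}$ the \emph{frozen} set. If $p(F)>1/2$, let $H^{tr}=0$. Otherwise let $\bar p$ be $p$ conditioned on $F^c$, and
\[
H^{tr}=\diag(\one_{F^c})\,(\I-\one\bar p^T)\,K^{tr}\,(\I-q\one^T).
\]
Multiply each $p^t_i$ by $1+H^{tr}_{i,i_r}$.
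\item If $r<k$, increase $r$ by one and return to step 3.
\end{enumerate}
\item \textbf{Output}: $y=\sum_{t=1}^kz_te_{i_t}$, which has at most $k$ nonzero entries.
\end{itemize}
\hrule\medskip

The algorithm takes $O(k^2n^2)$ arithmetic operations. The final vectors $p^t$ can be very far from uniform. Even so, the second moments of $y$ are those obtained by linearizing every update at the uniform distribution.

\begin{proposition}\label{prop:greedy}
Fix $\eps\in(0,1/4)$. Suppose that $\max_{r<t}\kn{K^{tr}}=O(L)$ and
\begin{equation}\label{eq:budget}
\sum_{r<t}\frac1n\sum_{j=1}^n(K^{tr}_{ij})^2\le2(1-4\eps)L\qquad\text{for all }i,t.
\end{equation}
Let $N_r=z_r\I+\frac1n\sum_{t>r}z_tK^{tr}$. Then $\E\|y\|^2=\|z\|^2+o(1)$ and, for every symmetric $W$,
\begin{equation}\label{eq:moments}
\E\,y^TWy=\frac{\one^TW\one}{n^2}(\one^Tz)^2+\frac1n\sum_{r=1}^k\Tr(N_r^TWN_r)+o(\kn W).
\end{equation}
\end{proposition}
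The proof is in Appendix~\ref{app}.

\subsection{Choice of weights}
The tilt in eigendirection $l$ will be described by a strictly lower triangular matrix $\Gamma_l\in\R^{k\times k}$. It will cost $\sum_r\Gamma_l(t,r)^2$ in (\ref{eq:budget}) and amplify that direction by $\|z+\Gamma_l^Tz\|^2$.

One construction is used twice. For fixed $a\in(0,1]$ and $\kappa>0$, let
\begin{equation}\label{eq:profile}
v_r=k^{-1/2}\min\{\sqrt a\,(r/k)^{(a-1)/2},\,1/\kappa\},\qquad
\Theta(t,r)=\frac{v_r\,1_{r<t}}{\max\{\kappa,\sum_{s<t}v_s^2\}^{1/2}}.
\end{equation}
Then $\|v\|\le1$, the rows of $\Theta$ have norm at most one, and its entries are $O(k^{-1/2})$. Moreover $(\Theta v)_t-(t/k)^{a/2}\to0$ uniformly in $t$, as $k\to\infty$ and then $\kappa\to0$.

\begin{lemma}\label{lem:weights}
Fix $\delta>0$. Let $x_1,\dots,x_d$ belong to a fixed finite subset of $[1,\infty)$, and suppose that $m$ of them exceed one. For each of (i) and (ii) below, there are a unit vector $z$ and strictly lower triangular matrices $\Gamma_l$ with the following properties. The entries of $\Gamma_l$ are $O(1/k)$, equal values of $x_l$ give equal matrices, $\Gamma_l=0$ when $x_l=1$,
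\[
\sum_l\sum_r\Gamma_l(t,r)^2\le\frac1k\Big(\sum_lh(x_l)+\delta m\Big)\qquad\text{for all }t,
\]
and
\begin{itemize}
\item[(i)] $\|z+\Gamma_l^Tz\|^2\ge x_l-o(1)$ for all $l$;
\item[(ii)] $z=\one/\sqrt k$ and $\|z+\Gamma_l^Tz\|^2\ge0.9405\,x_l$ for all $l$.
\end{itemize}
\end{lemma}
\begin{proof}
The case $m=0$ is trivial. For (i), let $\beta_l=x_l-1$ and $Q(q)=\sum_lh(1+\beta_lq)+\delta mq$. This function is convex, with $Q'\ge\delta m$ and $Q(1)=O(m)$. Define $q_t\in[0,1]$ by $Q(q_t)=tQ(1)/k$, and for $r<t$ set
\[
z_t=\sqrt{q_t-q_{t-1}}=O(k^{-1/2}),\qquad
\Gamma_l(t,r)=\frac{\beta_lz_tz_r}{\sqrt{(1+\beta_lq_{r-1})(1+\beta_lq_r)}}.
\]
The sum over $r$ telescopes, which gives
\[
\sum_l\sum_{r<t}\Gamma_l(t,r)^2=z_t^2\sum_l\frac{\beta_l^2q_{t-1}}{1+\beta_lq_{t-1}}\le z_t^2Q'(q_{t-1})\le\frac{Q(1)}k.
\]
We also have $(z+\Gamma_l^Tz)_r=z_r\big(x_l/(1+\beta_lq_r)+o(1)\big)$. The squared norm of this vector therefore differs by $o(1)$ from $\int_0^1x_l^2(1+\beta_lq)^{-2}dq=x_l$.

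For (ii), take $\Gamma_l=\sqrt{h(x_l)/k}\,\Theta$, with $a$ depending on $x_l$. Write $b=\sqrt{x_l}$. Then $\|z+\Gamma_l^Tz\|\ge v^Tz+z^T\Gamma_lv$, and as $k\to\infty$ and $\kappa\to0$ the right side tends to
\[
\varphi_a(b)=\frac{2\sqrt a}{1+a}+\frac2{2+a}\sqrt{h(b^2)}.
\]
Since $0.97^2>0.9405$, it suffices to find $a$ with $\varphi_a(b)\ge0.97b$. The function $\sqrt{h(b^2)}$ is concave for $b\ge1$: differentiating twice reduces this to $\log x\ge2(x-1)/(x+1)$ for $x\ge1$. It is asymptotic to $b$, so its slope is at least one. We therefore only need to check endpoints:
\[
\begin{array}{c|c|c|c}
a&\text{range of }b&\varphi_a\text{ at the endpoints, rounded down}&0.97b\text{ at the endpoints}\\\hline
1&[1,\,1.3]&1,\quad1.271&0.97,\quad1.261\\
1/2&[1.3,\,2.3]&1.268,\quad2.238&1.261,\quad2.231\\
1/4&[2.3,\,4.5]&2.239,\quad4.382&2.231,\quad4.365\\
1/17&[4.5,\,\infty)&4.373&4.365
\end{array}
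\]
In the last row, the slope of $\varphi_a$ is at least $34/35>0.97$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We first treat bounded amplifications, then add amplifications of order $k$, and finally reduce (\ref{eq:V}) to these two cases.

\subsection{Bounded amplifications}
Condition (\ref{eq:budget}) concerns every column, whereas the spectrum only controls averages over columns. The next proof starts by passing to a subset on which the two nearly agree.

\begin{proposition}\label{prop:bulk}
Fix $\eps\in(0,1)$. Let $A\in\R^{d\times n}$ satisfy $\lk(A^TA)\le1$, and let $z\in\R^k$ be a unit vector. Let $\Gamma_1,\dots,\Gamma_d$ be strictly lower triangular with entries $O(1/k)$. Suppose that they take $O(1)$ distinct values, that $O(kL)$ of them are nonzero, and that
\[
\sum_l\sum_r\Gamma_l(t,r)^2\le(2-\eps)L\qquad\text{for all }t.
\]
Let $w_l=\|z+\Gamma_l^Tz\|^2$. There are random indices $i_1,\dots,i_k$ for which $y=\sum_tz_te_{i_t}$ satisfies
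\[
\E\|y\|^2=1+o(1),\qquad\E\|Ay\|^2\ge\min_i\sum_lw_lA_{li}^2-o(1).
\]
\end{proposition}
\begin{proof}
Fix a small $\delta>0$, then a small $\tau>0$ depending on $\delta$, and let $\zeta=\delta/(kL)$. For a nonempty set of columns $U$, define
\[
C_U=\frac1{|U|}\sum_{i\in U}a_ia_i^T,\qquad\Psi(U)=\log\det(\I+C_U/\zeta).
\]
Since $\|a_i\|\le1$, we have $0\le\Psi\le1/\zeta$. Choose $U$ to minimize $\Psi(U)+\tau kL\log(n/|U|)$. Then $\log(n/|U|)\le1/(\tau\delta)$, so $\log(|U|/k)=L-O(1)$. We discard the other columns and write $C=C_U$.

List the eigenvalues $c_l$ of $C$ in the same order as the $w_l$. The eigenvalues majorize the diagonal, so
\begin{equation}\label{eq:major}
\sum_lw_lc_l\ge\sum_lw_lC_{ll}\ge\min_i\sum_lw_lA_{li}^2.
\end{equation}
We now rotate $\R^d$ so that $C=\diag(c)$, and we set $M=(C+\zeta\I)^{-1}$.

\emph{Few columns are bad.} Group the indices $l$ with the same nonzero $\Gamma_l$ into bands. Call column $i$ bad for a band $b$ if $\sum_{l\in b}A_{li}^2/(c_l+\zeta)>|b|+\delta kL$. Suppose that the columns bad for $b$ form a set $U'$ of relative size $\pi>0$ in $U$, with complement $U''$. The mean of this sum over $U$ is at most $|b|$, so $\pi<1$. Let $X'=M^{1/2}(C_{U'}+\zeta\I)M^{1/2}$ and define $X''$ in the same way. Then $\pi X'+(1-\pi)X''=\I$. The choice of $U$ gives $-\log\det X'\le\tau kL\log(1/\pi)$, and likewise for $X''$. Hence
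\[
\pi\Tr h(X')+(1-\pi)\Tr h(X'')=-\pi\log\det X'-(1-\pi)\log\det X''\le\tau kL.
\]
On the other hand, $\sum_{l\in b}X'_{ll}>|b|+\delta kL$. Since $h$ is convex and nonnegative and $|b|=O(kL)$,
\[
\Tr h(X')\ge\sum_{l\in b}h(X'_{ll})\ge|b|\,h(1+\delta kL/|b|)\ge c_\delta kL,
\]
where $c_\delta>0$ does not depend on $\tau$. Thus $\pi\le\tau/c_\delta$. We choose $\tau$ so that at most a fraction $\delta$ of the columns are bad for some band.

\emph{Running the algorithm.} Let $D$ be the diagonal indicator matrix of the remaining, good, columns and set
\[
K^{tr}=DA^TM\diag\big(\Gamma_1(t,r),\dots,\Gamma_d(t,r)\big)A.
\]
Then $\kn{K^{tr}}=O(1/(k\zeta))=O(L)$. The left side of (\ref{eq:budget}), with $|U|$ in place of $n$, vanishes for a bad column. For a good column it equals
\[
\sum_l\frac{c_lA_{li}^2}{(c_l+\zeta)^2}\sum_r\Gamma_l(t,r)^2\le(2-\eps)L+O(\delta)L.
\]
So Proposition~\ref{prop:greedy} applies on $U$, with parameter $\eps/16$ and $W=A^TA$. Let $C'=A(\I-D)A^T/|U|$, so that $0\preceq C'\preceq C$ and $\Tr C'\le\delta$. Let $G_r$ be diagonal with entries $(\Gamma_l^Tz)_r=O(k^{-1/2})$. The first term of (\ref{eq:moments}) is nonnegative, and
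\[
AN_r=\big(z_r\I+(C-C')MG_r\big)A=\big(z_r\I+G_r-(\zeta\I+C')MG_r\big)A.
\]
Therefore
\[
\E\|Ay\|^2\ge\sum_r\big\|(z_r\I+G_r)C^{1/2}-\zeta MG_rC^{1/2}-C'MG_rC^{1/2}\big\|_F^2-o(1).
\]
The three terms satisfy
\begin{align*}
\sum_r\|(z_r\I+G_r)C^{1/2}\|_F^2&=\sum_lw_lc_l=O(1),\\
\sum_r\|\zeta MG_rC^{1/2}\|_F^2&\le\zeta\sum_r\|G_r\|_F^2=O(\delta),\\
\sum_r\|C'MG_rC^{1/2}\|_F^2&\le\Tr(C'MC')\sum_r\|G_r\|^2=O(\delta).
\end{align*}
The last line uses $MCM\preceq M$ and $C'MC'\preceq C'$. By the triangle inequality, $\E\|Ay\|^2\ge\sum_lw_lc_l-O(\sqrt\delta)-o(1)$. We conclude from (\ref{eq:major}) by letting $\delta\to0$ slowly.
\end{proof}

\subsection{Large amplifications}
Only $O(L)$ directions can be amplified by a factor of order $k$. In so few dimensions, a covering argument finds many columns that point roughly the same way.

\begin{proposition}\label{prop:comb}
Fix $\eps\in(0,1)$. Let $T\subseteq\{1,\dots,n\}$. Let $u_l\in(0,1)$ for $l\in T$ and $x_l\ge1$ for $l\notin T$ take values in fixed finite sets, and suppose that
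\begin{equation}\label{eq:split}
k\sum_{l\in T}g(u_l)+\sum_{l\notin T}h(x_l)\le(2-\eps)kL.
\end{equation}
Then every $\Sigma$ with eigenvalues $\sigma$ satisfies
\[
\lk(\Sigma)\ge\frac{1-o(1)}n\Big(k\sum_{l\in T}\sigma_lu_l+c\sum_{l\notin T}\sigma_lx_l\Big)
\]
with $c=0.9405$. We can take $c=1$ if $T$ is empty, or if all $x_l$ equal one.
\end{proposition}
\begin{proof}
Take $A$ as in Section~\ref{sec:spca}, and let
\[
f_i=k\sum_{l\in T}u_lA_{li}^2+c\sum_{l\notin T}x_lA_{li}^2.
\]
Scale $\Sigma$ so that the $f_i$ have mean one. We must show that $\lk(\Sigma)\ge1-o(1)$, so we may assume that $\lk(\Sigma)\le1$. Each row of $A$ then has $[k]$-norm at most one, and $\|a_i\|\le1$. By (\ref{eq:split}), $|T|=O(L)$ and $O(kL)$ of the $x_l$ exceed one. It follows that the $f_i$ have mean $O(L)$ on any set of at least $k$ columns.

Fix a small $\delta>0$. The values $f_i\ge1-\delta$ add up to at least $\delta n$. Since $kL=o(n)$, there are at least $n/O(L)$ of them, and half of these are $O(L)$. Group $T$ into $O(1)$ bands $b$ on which $u_l$ has a constant value $u_b$, and let $a_i^b$ be the restriction of $a_i$ to $b$. By the pigeonhole principle, there are numbers $\tau_b\ge0$ and a set of at least $n/L^{O(1)}$ columns on which
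\[
f_i\ge1-\delta,\qquad\tau_b\le ku_b\|a_i^b\|^2\le\tau_b+\delta\quad\text{for all }b.
\]

The cap $\{\xi:\xi_1\ge\sqrt u\}$ of the unit sphere in $\R^m$ has normalized measure at least $(1-u)^{m/2}/(2m)$, as one sees by projecting it onto its base. Draw an independent uniform unit vector $\xi_b\in\R^b$ for each band. By averaging, for some choice of these vectors there is a subset $U$ of our columns with
\[
\xi_b^Ta_i^b\ge\sqrt{u_b}\,\|a_i^b\|\ge\sqrt{\tau_b/k}\quad\text{for all }b\text{ and }i\in U,\qquad
|U|\ge\frac n{L^{O(1)}}\,e^{-\frac12\sum_{l\in T}g(u_l)}.
\]
By (\ref{eq:split}), $L'=\log(|U|/k)$ satisfies $2kL'\ge\sum_{l\notin T}h(x_l)+(\eps-o(1))kL$. In particular $L'$ has the same order as $L$, and (\ref{eq:regime}) holds for $|U|$.

Apply Lemma~\ref{lem:weights} to $(x_l)_{l\notin T}$, using (i) if $T$ is empty and (ii) otherwise. For small $\delta$, Proposition~\ref{prop:bulk} applies to the rows outside $T$ and the columns in $U$. It gives a random $y$ for which these rows contribute at least $1-\sum_b\tau_b-O(\delta)-o(1)$ to $\E\|Ay\|^2$. If all $x_l=1$, then $\Gamma_l=0$ and $w_l=1$, which justifies $c=1$ in that case.

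If $T$ is nonempty, then $z=\one/\sqrt k$, so band $b$ contributes at least $(\sum_tz_t\xi_b^Ta_{i_t}^b)^2\ge\tau_b$. Altogether $\E\|Ay\|^2\ge1-O(\delta)-o(1)$. Since $\|Ay\|^2\le\lk(\Sigma)\|y\|^2$ and $\delta$ is arbitrary, the result follows.
\end{proof}

\subsection{Rounding the convex program}
\begin{proposition}\label{prop:lower}
Every spectrum satisfies $\Phi_k\ge0.94\,V$. Under (D), $\Phi_k\ge(1-o(1))V$. Under (F), $\Phi_k\ge(1-o(1))V_0$.
\end{proposition}
\begin{proof}
Fix a small $\eps>0$, and $S$ such that $\log x\le\eps(x-1)$ for $x\ge S$. Take an optimal solution of (\ref{eq:V}) and multiply each $x_l-1$ by $1-3\eps$. Its value is now at least $(1-3\eps)V$. By convexity, its cost is at most $2(1-3\eps)kL$.

If $x_l>S$, set $u_l=(x_l-1)/(k-1)$ and $x_l'=1$. In this case (\ref{eq:J}) gives $J(x_l)\ge(1-\eps)(k-1)g(u_l)$. Otherwise set $u_l=0$ and $x_l'=x_l$. In both cases $x_l\le ku_l+x_l'$. We make three further changes.
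\begin{itemize}
\item Round each $x_l'$ down to the grid $\{1,1+\eps,1+2\eps,\dots\}$.
\item Round each $u_l\ge\eps$ down to a multiple of $\eps^2$.
\item If the other $u_l$ add up to $P$, set the first $\lceil P/\eps\rceil$ of them to $\eps$ and the rest to zero.
\end{itemize}
The first two changes lose at most a factor $1-\eps$ in value. The third loses no value, because $\sigma$ is nonincreasing. It replaces a cost $\sum g(u_l)\ge P$ by at most $P/(1-\eps)+1$. The total cost is thus at most
\[
\frac{2(1-3\eps)kL}{(1-\eps)^2}\cdot\frac k{k-1}+k\le(2-\eps)kL,
\]
so (\ref{eq:split}) holds with $T=\{l:u_l>0\}$. On $T$ we have $x_l'=o(ku_l)$. Hence
\begin{equation}\label{eq:rounded}
k\sum_{l\in T}\sigma_lu_l+\sum_{l\notin T}\sigma_lx_l'\ge(1-O(\eps))\,nV.
\end{equation}
Proposition~\ref{prop:comb} now gives the first claim.

Under (D), we also reset every $x_l'$ to one. Only $O(kL)$ of them change, so the left side of (\ref{eq:rounded}) drops by at most $S(k\bar\sigma+O(kL)\sigma_k)$. This is $o(nV)$ by (\ref{eq:Vlow}), and Proposition~\ref{prop:comb} applies with $c=1$.

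Under (F), start from an optimal solution for $V_0$ and shrink it as before. Let $P$ be the sum of $x_l-1$ over the indices with $x_l>S$. These indices cost at least $(1-\eps)P$, so $P\le2kL$, and their excess contributes at most $\sigma_1P/n$ to the value. Reset them to one, and then spread $P$ evenly over the first $\lceil\alpha kL\rceil$ coordinates. Since $h'\le1$, this last step costs at most $P$, and it adds at least $(1-\eps)\sigma_1P/n$ to the value. All coordinates are now at most $S+2/\alpha$, and the total cost is at most $(2-\eps)kL$. After rounding down to the grid, Proposition~\ref{prop:comb} applies with $T$ empty.
\end{proof}

\section{Optimality}\label{sec:opt}
We now construct matrices that attain $V$. Random eigenvectors do not always suffice. For a matrix of rank one, for instance, an eigenvector with entries of equal magnitude is less favorable than a random one by a factor of about $2L$. We use three kinds of rows, according to the position of the eigenvalue.

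\begin{proposition}\label{prop:upper}
Every spectrum satisfies $\Phi_k\le(1+o(1))V$.
\end{proposition}
\begin{proof}
Let $x$ be optimal in (\ref{eq:V}), with multiplier $\theta$, and set
\[
\gamma_l=\frac{x_l-1}{k-x_l},\qquad\gamma=\sum_l\gamma_l,\qquad
\psi_l=\max_{1\le x<k}\big(\theta\sigma_lx-J(x)\big).
\]
By (\ref{eq:J}), $\theta\sigma_lx_l=k\gamma_l$, so $\psi_l=k\gamma_l-J(x_l)$. Taking $x=1$ shows that $\psi_l\ge\theta\sigma_l\ge0$. Therefore
\begin{equation}\label{eq:dual}
\theta nV=k\gamma=2kL+\sum_l\psi_l,\qquad\gamma\ge2L.
\end{equation}
Fix a small $\eps>0$, and let $n_1=\lceil\eps L\rceil$ and $n_2=\lceil\sqrt{nkL}\rceil$, so that $kL\ll n_2\ll n$. For $l>n_1$ we have $J(x_l)\le2k/\eps$. Since $J(x_l)=(k-1)\log(1+\gamma_l)-\log x_l$, this gives $\gamma_l=O(1)$.

\emph{Construction.} Let $B\in\R^{n_2\times n}$ have independent columns. The first $n_1$ entries of column $i$ are independent random signs. The others are independent standard Gaussians $G_{li}$, except that we replace all of them by zero unless
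\begin{equation}\label{eq:keep}
\sum_{n_1<l\le n_2}\gamma_l(G_{li}^2-1)\le\eps\gamma.
\end{equation}
By Chebyshev's inequality, (\ref{eq:keep}) fails with probability $O(1/\gamma)=o(1)$. The columns are subgaussian with an absolute constant. By symmetry their second moment matrix is diagonal, and its diagonal entries are $1-o(1)$. The empirical second moment matrix of $n$ such vectors in dimension $n_2=o(n)$ is within $o(1)$ of its mean in spectral norm, with probability tending to one \citep[Theorem 5.39 and Remark 5.40]{Ver12}. So $BB^T/n\succeq(1-o(1))\I$. Define
\[
\Sigma'=\frac1nB^T\diag(\sigma_1,\dots,\sigma_{n_2})B+\Sigma_3=\Sigma_1+\Sigma_2+\Sigma_3.
\]
Here $\Sigma_1$ and $\Sigma_2$ come from the sign rows and the Gaussian rows. The matrix $\Sigma_3$ has eigenvalues $(\sigma_l)_{l>n_2}$ on a uniformly random orthonormal basis of $\ker B$, and vanishes on its orthogonal complement. The $l$-th eigenvalue of $\Sigma'$ is at least $(1-o(1))\sigma_l$. Lowering eigenvalues cannot increase $\lk$, so $\Phi_k\le(1+o(1))\lk(\Sigma')$. We bound the three parts separately.

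\emph{Sign rows.} Clearly $n\lk(\Sigma_1)\le k\sum_{l\le n_1}\sigma_l$. Taking $x=(1-\eps)k$ in the definition of $\psi_l$ gives
\[
(1-\eps)\,\theta n\lk(\Sigma_1)\le\sum_{l\le n_1}\psi_l+n_1k\log(1/\eps).
\]

\emph{Gaussian rows.} Let $y$ be a unit vector supported in a set $I$ of size $k$. Since $1+\gamma_l-\theta\sigma_l=1/x_l$, a Gaussian integral gives
\[
\E\exp\Big(\frac{\theta\sigma_l}2\Big(\sum_iG_{li}y_i\Big)^2-\frac{\gamma_l}2\sum_{i\in I}(G_{li}^2-1)\Big)
=\frac{e^{k\gamma_l/2}\sqrt{x_l}}{(1+\gamma_l)^{(k-1)/2}}=e^{\psi_l/2}.
\]
Let $R=\sum_{n_1<l\le n_2}\psi_l+2kL+2\eps k\gamma$. By Markov's inequality, the probability that all columns in $I$ satisfy (\ref{eq:keep}) and that $\theta n\,y^T\Sigma_2y\ge R$ is at most $e^{-kL-\eps k\gamma/2}\le e^{-(1+\eps)kL}$. Columns that violate (\ref{eq:keep}) do not contribute to $\Sigma_2$, and with probability tending to one at least $k$ columns satisfy it. A union bound over the nets now gives $(1-2\eps)\,\theta n\lk(\Sigma_2)\le R$.

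\emph{Remaining eigenvalues.} For $l>n_2$ we have $\sigma_l\le\Tr\Sigma/n_2$, where $\Tr\Sigma=\sum_l\sigma_l$. Apply (\ref{eq:sphere}) with $b_l=\eps n_2\sigma_l/\Tr\Sigma\le\eps$. A union bound over the nets gives
\[
(1-2\eps)(n-n_2)\lk(\Sigma_3)\le\frac1{1-\eps}\sum_{l>n_2}\sigma_l+\frac{4kL\Tr\Sigma}{\eps n_2}
\le\frac1{(1-\eps)\theta}\sum_{l>n_2}\psi_l+o(nV).
\]

With probability tending to one, all these bounds hold. Adding them and using (\ref{eq:dual}) gives $\lk(\Sigma')\le(1+O(\eps\log(1/\eps)))V$, and $\eps$ is arbitrary.
\end{proof}

Propositions \ref{prop:lower} and \ref{prop:upper} together prove our main result.

\begin{theorem}\label{th:main}
Let $n/k\to\infty$ and $k\ge(\log n)^{21}$. Uniformly over all spectra $\sigma_1\ge\dots\ge\sigma_n\ge0$, the quantities (\ref{eq:phi}) and (\ref{eq:V}) satisfy
\[
0.94\,V(\sigma)\le\Phi_k(\sigma)\le(1+o(1))\,V(\sigma)
\]
for large $n$. If the spectra satisfy (F) or (D), then $\Phi_k(\sigma)=(1+o(1))\,V(\sigma)$.
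\end{theorem}

\section{Applications}\label{sec:apps}

\subsection{Random eigenvectors}
Under (F), no choice of eigenvectors is asymptotically less favorable to sparse PCA than a random one.

\begin{corollary}
Suppose that the spectrum of $\Sigma$ satisfies (F), and let $Q$ be a uniformly random orthogonal matrix. With probability tending to one,
\[
\lk(Q\Sigma Q^T)=(1+o(1))\,V_0\le(1+o(1))\,\lk(\Sigma).
\]
\end{corollary}
\begin{proof}
The optimal solution for $V_0$ is $x_l=1/(1-\theta\sigma_l)$ for some $\theta>0$, and it satisfies $\theta nV_0=2kL+\sum_l\log x_l$. By (\ref{eq:sphere}), a fixed unit vector $y$ has $y^TQ\Sigma Q^Ty\ge(1+\eps)V_0$ with probability at most $e^{-(1+\eps)kL}$. A union bound over the nets gives $\lk(Q\Sigma Q^T)\le(1+o(1))V_0$. Proposition~\ref{prop:lower} gives the lower bound for both matrices.
\end{proof}

\subsection{Decaying spectra}
The distortion-rate function of the Gaussian source $\mathcal N(0,\Sigma)$ at rate $L$ nats is
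\[
D(L)=\min\Big\{\sum_l\sigma_l(1-u_l):\ u_l\in[0,1),\ \frac12\sum_lg(u_l)\le L\Big\},
\]
which is computed by reverse water-filling \citep[Chapter 10]{CT06}.

\begin{corollary}
Under (D), we have $\Phi_k=\dfrac{1+o(1)}n\Big(\Tr\Sigma+k\big(\Tr\Sigma-D(L)\big)\Big)$.
\end{corollary}
\begin{proof}
If $u$ is feasible for $D(L)$, then $x_l=1+(k-1)u_l$ is feasible in (\ref{eq:V}), by (\ref{eq:J}). This bounds $V$ from below. The matching upper bound is (\ref{eq:rounded}), after the $x_l'$ have been reset to one.
\end{proof}
In words, the guaranteed gain over an average variable is $k/n$ times the variance that can be described with $\log(n/k)$ nats. For example, if $\sigma_l=l^{-\alpha}$ with $0<\alpha<1$ fixed, about $2L/\alpha$ eigenvalues lie above the water level, and
\[
\Phi_k=\frac{1+o(1)}{(1-\alpha)\,n}\Big(n^{1-\alpha}+\alpha k\,(2L/\alpha)^{1-\alpha}\Big).
\]

\subsection{Indefinite matrices}
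Proposition~\ref{prop:greedy} does not require $W$ to be positive semidefinite, and it yields a bound of Alon--Boppana type for principal submatrices. For sign matrices, the order of magnitude follows from the discrepancy bounds of \citet{ES74}. We obtain the optimal constant, for all matrices.

\begin{theorem}\label{th:indef}
Under (\ref{eq:regime}), every symmetric $W\in\R^{n\times n}$ satisfies
\[
\max_{|I|=k}\|W_{I,I}\|\ge(2-o(1))\sqrt{k\log(n/k)}\ \frac{\|W\|_F}n.
\]
Random sign matrices attain the constant $2$.
\end{theorem}
\begin{proof}
Let $\rho$ be the left side. We may assume that $\|W\|_F=n$ and $\rho\le2\sqrt{kL}$. Splitting the rows and the columns of a submatrix into three groups of size at most $k/2$ shows that $\kn W\le3\rho$.

For a set $U$, let $d_i=|U|^{-1}\sum_{j\in U}W_{ij}^2$, and let $\bar d$ be the mean of the $d_i$ over $U$. If $|U|\ge k$, then $\bar d\le\kn W^2/k\le36L$. Fix a small $\eps>0$. Starting from all indices, where $\bar d=1$, delete an index with $d_i<(1-\eps)\bar d$ as long as there is one. When $|U|=m\ge1/\eps$, a deletion multiplies $\bar d$ by at least
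\[
\frac{1-2(1-\eps)/m}{(1-1/m)^2}\ge1+\frac\eps m.
\]
The process therefore stops with $|U|\ge n/L^{O(1)}$ and $d_i\ge1-\eps$ on $U$.

Take $v$ and $\Theta$ from (\ref{eq:profile}) with $a=1/2$. Run the algorithm on $U$ with $z=v$, once for each sign in
\[
K^{tr}_{ij}=\pm\sqrt{2(1-5\eps)L}\ \Theta(t,r)\,W_{ij}/\sqrt{d_i}.
\]
The hypotheses of Proposition~\ref{prop:greedy} hold. Subtracting the two instances of (\ref{eq:moments}) leaves only the terms linear in $K$, so
\[
(2+o(1))\rho\ge4\sqrt{2(1-5\eps)(1-\eps)L}\ v^T\Theta v.
\]
As $k\to\infty$ and $\kappa\to0$, $v^T\Theta v/\sqrt k$ tends to $1/\sqrt2$. Letting $\eps\to0$ proves the bound.

Conversely, let $W$ have zero diagonal and independent random signs above it. Hoeffding's inequality bounds the probability that $|y^TWy|\ge b$ by $2e^{-b^2/4}$ for each unit vector $y$. A union bound over the nets gives $\rho\le(2+o(1))\sqrt{kL}$.
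\end{proof}

\section{Conclusion}
The convex program (\ref{eq:V}) determines the variance that a spectrum guarantees to a sparse component, within $6\%$ in general and with the exact constant for two broad classes of spectra. The remaining loss comes from Lemma~\ref{lem:weights}(ii). A few dominant eigenvalues favor equal loadings, while greedy search uses its whole budget only with unequal ones. A similar gap appears for submatrices of large average in a Gaussian matrix \citep{GL18}, and we do not know whether $0.94$ can be replaced by $1-o(1)$.

Our lower bounds are existence results. The analysis assumes an upper bound on $\lk(\Sigma)$, which costs nothing in the proofs but means that we do not claim an efficient algorithm for every input. We have not optimized the exponent in (\ref{eq:regime}), and the cases of bounded $k$ and of $k$ proportional to $n$ remain open.

\appendix
\section{Analysis of the greedy algorithm}\label{app}
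We prove Proposition~\ref{prop:greedy}. Call a probability vector \emph{spread} if its entries are at most $\eta/k$. Write
\[
\|f\|_p^2=\sum_ip_if_i^2,\qquad\|X\|_{p,q}^2=\sum_{i,j}p_iq_jX_{ij}^2,\qquad\omega=e^{-\eps^2L/2}+k^{-1/2}.
\]
By (\ref{eq:regime}), $L^{10}\omega\to0$. We scale $W$ so that $\kn W=1$, and define
\[
\Delta(X,Y;p,p',q)=\sum_{i,j,l}p_ip_j'q_l\,W_{ij}X_{il}Y_{jl}.
\]

\begin{lemma}\label{lem:basic}
If $p,p',q$ are spread, then:
\begin{itemize}
\item[(a)] $\|f\|_p\le\kn f/\sqrt k$, $\ \|X\|_{p,q}\le\kn X/\sqrt k$, and $\kn{X\diag(p)Y}\le\kn X\kn Y/k$.
\item[(b)] $\sum_ip_i|f_if_i'f_i''|\le(\omega/k)\,\kn f\kn{f'}\kn{f''}$.
\item[(c)] $\kn{X\diag(p)f}\le\kn X\|f\|_p/\sqrt k$.
\item[(d)] $|\Delta(X,Y;p,p',q)|\le\|X\|_{p,q}\|Y\|_{p',q}/k$.
\end{itemize}
\end{lemma}
\begin{proof}
The vector $kp$ has entries in $[0,1]$ and sum $k$, so $kp=\E\one_I$ for a random set $I$ of size $k$. Let $f_I$ agree with $f$ on $I$ and vanish elsewhere. Then $k\|f\|_p^2=\E\|f_I\|^2$, which gives the first bound in (a). The second follows row by row. The third follows by applying the Cauchy--Schwarz inequality to $\sum_ip_i(X^Tu)_i(Yv)_i$, for $k$-sparse unit vectors $u,v$.

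For (b), H\"older's inequality reduces the claim to $f=f'=f''$ with $\kn f=1$. The $k$ largest entries contribute at most $\eta/k$. The others have magnitude at most $k^{-1/2}$, so they contribute at most $k^{-3/2}$.

For (c), use $\diag(p)f=\E f_I/k$ and $\E\|f_I\|\le\sqrt k\|f\|_p$. Finally, (a) and (c) give $|\sum_{i,j}p_ip_j'W_{ij}f_if_j'|\le\|f\|_p\|f'\|_{p'}/k$. Apply this for each $l$ and use the Cauchy--Schwarz inequality to get (d).
\end{proof}

We first account for step 1. Let $B_0=O(L)$ bound the $[k]$-norms of the input matrices, and let $E$ be the part removed from one of them. Since $k\eps^2/16>B_0^2$, each row and column of $E$ has fewer than $k$ nonzero entries. Each therefore has Euclidean norm at most $B_0$ and $\ell_1$ norm at most $4B_0^2/\eps$. With $\nu=\one/n$, this gives
\begin{equation}\label{eq:trunc}
\|E\|\le4B_0^2/\eps,\qquad\|E\|_{\nu,\nu}\le B_0/\sqrt n\le B_0\,\omega/\sqrt k.
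\end{equation}
Until the last paragraph, $K^{tr}$ denotes the truncated matrix. It still satisfies (\ref{eq:budget}), and $\kn{K^{tr}}\le B$, where $B=1+B_0+4B_0^2/\eps=O(L^2)$.

\begin{lemma}\label{lem:mart}
Each $p^t$ is a martingale of spread probability vectors. For $r<t$, let $p=p^t$ and $q=p^r$ just before step $r$. Then
\[
\kn{H^{tr}}\le4B,\qquad\E\|H^{tr}-K^{tr}\|_{p,q}=O(B\omega/\sqrt k).
\]
\end{lemma}
\begin{proof}
Write $H=H^{tr}$ and $K=K^{tr}$. By construction $Hq=0$, $p^TH=0$ and $|H_{ij}|\le\eps$. So the update has mean zero and preserves positivity and total mass. Frozen entries do not change, and the others are at most $\eta/k$ after the update. Hence $p$ remains spread, and $\bar p$ is spread whenever it is used.

When $p(F)\le1/2$, we have
\[
H=\diag(\one_{F^c})\big(K-\one\bar p^TK-Kq\one^T+(\bar p^TKq)\one\one^T\big).
\]
By Lemma~\ref{lem:basic}, $\kn{K^T\bar p}$ and $\kn{Kq}$ are at most $B/\sqrt k$, and $|\bar p^TKq|\le B/k$. Each of the three corrections thus has $[k]$-norm at most $B$ and $(p,q)$-norm at most $B/k$. It follows that $\kn H\le4B$ and
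\begin{equation}\label{eq:HK}
\|H-K\|_{p,q}\le B\sqrt{2p(F)/k}+3B/k.
\end{equation}
Row $i$ of $H$ is either zero or obtained by centering $K_{i\cdot}-\bar p^TK$ under $q$, so
\begin{equation}\label{eq:row}
\|H_{i\cdot}\|_q^2\le(\|K_{i\cdot}\|_q+B/k)^2\le\|K_{i\cdot}\|_q^2+3B^2k^{-3/2}.
\end{equation}
These bounds also hold when $p(F)>1/2$ and $H=0$. By (\ref{eq:HK}), it remains to prove that $\E\,p(F)=O(e^{-\eps^2L})$.

\emph{The row variances stay within budget.} Fix $f\in[0,1]^n$ and let $b=4B/\sqrt k$. Each increment of the martingale $f^Tp^r$ is an entry of a vector of the form $H^T\diag(p)f$, sampled from a spread distribution. By Lemma~\ref{lem:basic}(c) and (a), it has magnitude at most $b$ and conditional variance at most $b^2/k$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\E\exp(f^T(p^r-\nu)/b)\le e$. So when $i_r$ is drawn,
\[
f^Tp^r\le f^T\nu+4b\log n
\]
with probability at least $1-e/n^4$. Apply this to $f_j=\min\{1,k(K^{tr}_{ij})^2/B^2\}$, for each of the at most $n^3$ triples $(i,t,r)$. Fewer than $k$ entries of a row are affected by the minimum, and they contribute at most $\eta B^2/k$ to $\|K^{tr}_{i\cdot}\|_{p^r}^2$. By (\ref{eq:budget}) and (\ref{eq:row}), there is an event $\mathcal G$ of probability at least $1-e/n$ on which, for all $i,t$,
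\[
\sum_{r<t}\|H^{tr}_{i\cdot}\|_{p^r}^2\le2(1-4\eps)L+B^2(\eta+4b\log n+3k^{-1/2})\le2(1-4\eps)L+1.
\]

\emph{Little mass is frozen.} Let $\chi=\eps(1+\eps)/(2(1-\eps))$. Taylor's formula gives $(1+x)^{1+\eps}\le1+(1+\eps)x+\chi x^2$ for $|x|\le\eps$. Hence
\[
(np_i^t)^{1+\eps}\exp\Big(-\chi\sum_r\|H^{tr}_{i\cdot}\|_{p^r}^2\Big),
\]
where the sum runs over the steps already taken, is a supermartingale starting at one. A frozen index has $np_i^t>e^{(1-\eps)L}/2$, and $2\chi(1-4\eps)\le\eps(1-2\eps)$. Therefore
\[
\E[p(F)1_{\mathcal G}]\le2^\eps e^{-\eps(1-\eps)L}\,\frac1n\sum_i\E[(np_i)^{1+\eps}1_{\mathcal G}]=O(e^{-\eps^2L}).
\]
The complement of $\mathcal G$ adds at most $e/n\le e^{1-L}$.
\end{proof}

Although the $p^t$ move far from $\nu$, the two statistics that we need barely change in expectation. Below, $\circ$ is the entrywise product.

\begin{lemma}\label{lem:stable}
For $s<t$, just before step $s$,
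\[
\E\,(p^t)^T(W\circ K^{ts})p^s=\nu^T(W\circ K^{ts})\nu+O(B^3\omega/k).
\]
For $r<s<t$, just before step $r$,
\[
\E\,\Delta(K^{tr},K^{sr};p^t,p^s,p^r)=\Delta(K^{tr},K^{sr};\nu,\nu,\nu)+O(B^5\omega/k^2).
\]
\end{lemma}
\begin{proof}
Consider an earlier step, which samples from $q$ and updates $p=p^t$ and $p'=p^s$ using $H$ and $H'$. Terms linear in $H$ or $H'$ have mean zero. For a fixed matrix $X$, the conditional expected change in $p^TXp'$ is therefore
\begin{equation}\label{eq:drift}
\sum_{i,j}p_ip_j'X_{ij}P_{ij},\qquad P=H\diag(q)H'^T.
\end{equation}
By Lemma~\ref{lem:basic}(a), $\kn P\le16B^2/k$. For $X=W\circ K^{ts}$, Lemma~\ref{lem:basic}(b), applied to each row, bounds (\ref{eq:drift}) by $16B^3\omega/k^2$ in absolute value. Summing over at most $k$ steps proves the first claim.

For the second, write $K=K^{tr}$ and $K'=K^{sr}$, and let $p''=p^r$ be updated using $H''$. The conditional expected change in $\Delta$ consists of three quadratic terms and one cubic term. The term involving $H$ and $H'$ is
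\[
\sum_{i,j}p_ip_j'\,W_{ij}\,\big(K\diag(p'')K'^T\big)_{ij}\,P_{ij}.
\]
The three matrices have $[k]$-norms at most $1$, $B^2/k$ and $16B^2/k$. By Lemma~\ref{lem:basic}(b), this term has magnitude at most $16B^4\omega/k^3$. The term involving $H$ and $H''$ has the same form, with the matrices $K$, $W\diag(p')K'$ and $H\diag(q)H''^T$, and it obeys the same bound. The third quadratic term is symmetric to this one.

For the cubic term, fix the sampled index, and let $f,f',f''$ be the corresponding columns of $H,H',H''$. Let $Y=K\diag(p''\circ f'')K'^T$. Testing $Y$ against $k$-sparse unit vectors and using Lemma~\ref{lem:basic}(b) gives $\kn Y\le4B^3\omega/k$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:basic}(a) then give
\begin{align*}
\Big|\sum_{i,j}p_ip_j'f_if_j'W_{ij}Y_{ij}\Big|
&\le\Big(\sum_{i,j}p_ip_j'f_i^2W_{ij}^2\Big)^{1/2}\Big(\sum_{i,j}p_ip_j'(f_j')^2Y_{ij}^2\Big)^{1/2}\\
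&\le\frac{4B}k\cdot\frac{4B\kn Y}k\le\frac{64B^5\omega}{k^3}.
\end{align*}
Summing over at most $k$ steps proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
Since the $p^t$ are spread, $i_t=i_s$ has probability at most $\eta/k$ for $s\ne t$. As $\|z\|_1^2\le k$, this gives $|\E\|y\|^2-\|z\|^2|\le\eta$. By the martingale property each $i_t$ is uniform, so $\E W_{i_ti_t}=\Tr W/n$.

Let $s<t$. Given the first $s$ draws, the law of $i_t$ is the value of $p^t$ just after step $s$. In terms of the values just before that step,
\[
\E W_{i_ti_s}=\E\,(p^t)^TWp^s+\E\,(p^t)^T(W\circ H^{ts})p^s.
\]
By (\ref{eq:drift}) with $X=W$, the first term equals
\[
\nu^TW\nu+\sum_{r<s}\E\,\Delta(H^{tr},H^{sr};p^t,p^s,p^r),
\]
where the $r$-th summand is evaluated just before step $r$. Now replace each $H$ by the corresponding $K$. By Lemmas \ref{lem:basic} and \ref{lem:mart}, this changes each of these summands by $O(B^2\omega/k^2)$. By the Cauchy--Schwarz inequality, it changes the second term of $\E W_{i_ti_s}$ by $O(B\omega/k)$. Lemma~\ref{lem:stable} then yields
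\[
\E W_{i_ti_s}=\nu^TW\nu+\frac{\Tr(WK^{ts})}{n^2}+\sum_{r<s}\frac{\Tr\big((K^{tr})^TWK^{sr}\big)}{n^3}+O(B^5\omega/k).
\]

By (\ref{eq:trunc}) and the same replacement estimates, this formula also holds for the original, untruncated matrices. Multiply it by $2z_sz_t$, sum over $s<t$, and add the diagonal terms. The total error is $O(B^5\omega)=o(1)$. The remaining expression differs from the main terms of (\ref{eq:moments}) only by
\[
\|z\|^2\nu^TW\nu+\sum_tz_t^2\sum_{r<t}\Delta(K^{tr},K^{tr};\nu,\nu,\nu),
\]
which is $O(B^2/k)=o(1)$ by Lemma~\ref{lem:basic}.
\end{proof}

\end{document}
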